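# THE SAMPLE SIZE NEEDED FOR MAXIMUM LIKELIHOOD ESTIMATION IN TRIANGULATED MIXED GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed for the maximum likelihood estimate to exist in a conditional Gaussian graphical model. Let $\rho$ be the largest number of parameters per variable in an induced subgraph. Suppose that the cells of each discrete clique have conditional probabilities bounded away from zero, apart from an event of small probability. Then, for every marked graph on $n$ vertices, a sample of order $\rho+\log n$ suffices. For triangulated graphs we prove that this is sharp up to a power of $\log n$, provided the sampling distribution is also Markovian, with a nondegenerate sub-Gaussian continuous part. With fewer observations the likelihood is unbounded with high probability. Under these conditions the threshold is essentially the clique size for pure, homogeneous and decomposable triangulated models. For other triangulated models it can be the square of the clique size.

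*AMS subject classifications.* Primary 62H22; secondary 62F10, 60B20.

*Key words and phrases.* CG-distributions, decomposable graphs, existence of estimates, exponential families, maximum likelihood threshold, mixed interaction models, random matrices, triangulated graphs.

## 1. Introduction

This article asks how many observations it takes to fit a graphical model when some variables are discrete and others continuous. The models are the conditional Gaussian (CG) models of Lauritzen and Wermuth (1989). Each is given by an undirected marked graph, with dots for discrete and circles for continuous variables. Estimates are found by matching the sufficient statistics to their expectations, provided these equations have a solution.

For a triangulated graph with one kind of vertex, this proviso can be checked clique by clique. The same is true of decomposable marked graphs [Frydenberg and Lauritzen (1989)]. But a triangulated marked graph fails to be decomposable as soon as two nonadjacent dots are linked by a path of circles [Leimer (1989)]. Such graphs have no counterpart in the pure cases, and they are our main subject.

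To fix ideas, suppose that $q$ test scores and $p$ binary characteristics are recorded for each person in a study. The hypothesis is that the characteristics are conditionally independent given the scores. The graph has $q$ mutually adjacent circles and $p$ dots, each joined to all the circles. We call it the *star*.

Each clique can be fitted once both of its groups contain $q+1$ persons. The general sufficient condition known to us is existence in a larger decomposable model, which here requires $2^p(q+1)$ persons. We shall see that, under the sampling conditions of Section 2 and up to logarithmic factors, the number needed is
$$q\min(p,q).$$

The general answer is a count. Let $D(A)$ be the number of parameters involving only variables in the set $A$, and put
$$\rho=\max_{A\ne\varnothing}D(A)/|A|. \tag{1.1}$$
Since $N$ observations on $A$ supply $N|A|$ numbers, $\rho$ is the sample size at which every part of the model has as many data as parameters. With the constant $\kappa$ of Section 2 held fixed, we prove the following for graphs on $n$ vertices.

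1. For every marked graph, a sample of order $\rho+\log n$ gives existence with high probability, under a lower bound on conditional cell probabilities (Theorem 3.1).
2. For every triangulated marked graph and every regular sampling distribution, a sample smaller than $\rho$ by a fixed power of $\log n$ gives an unbounded likelihood with high probability (Theorem 4.1).

The second statement is the main result. The obstruction need not be visible in any clique.

Existence has been studied for contingency tables by Haberman (1974), Fienberg and Rinaldo (2012) and Bogdan, Bosy and Skalski (2022). For covariance selection, see Buhl (1993), Uhler (2012), Gross and Sullivant (2018) and Blekherman and Sinn (2019). For logistic regression, see Cover (1965) and Candès and Sur (2020). The mixed theory is presented in Lauritzen (1996), and high-dimensional models in which discrete variables affect concentrations are fitted by Cheng, Li, Levina and Zhu (2017). We know of no earlier determination of the threshold for the nondecomposable mixed models considered here.

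Several of our methods are borrowed. The upper bound combines the removal of vertices of low degree, as in Gross and Sullivant (2018), with the nonseparability familiar from logistic regression. The lower bound starts from the outer product rule of Hopfield (1982) and corrects it by the golfing scheme of Gross (2011). Related certificates for tensor decompositions, with somewhat more components than dimensions, are constructed by Li, Prater, Shen and Tang (2022). The extraction of an expanding subgraph follows an idea used by Shapira and Sudakov (2015).

Section 2 fixes notation. Sections 3 and 4 contain the two bounds, and Section 5 their consequences and limitations. The graph theory is in Appendix A and the main construction in Appendix B.

## 2. CG-models and certificates

Let $\mathcal G$ be an undirected graph on $V=\Delta\cup\Gamma$, with $n=|V|\ge3$ and largest clique size $\omega$. Each discrete variable $\delta\in\Delta$ has finitely many levels, at least two, and one is chosen as reference level. Points of the sample space are written $x=(i,y)$.

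A *term* is a function $1\{i_d=l_d\}\,m(y)$. Here $l_d$ is a cell of $d\subseteq\Delta$ containing no reference level, $m$ is a monomial of degree at most two, and $d$ together with the variables of $m$ is complete. The terms are linearly independent. Let $\mathcal H$ be their span.

By Proposition 3.1 of Lauritzen and Wermuth (1989), the graphical model consists of all densities with logarithm in $\mathcal H$. In the *homogeneous* model, monomials of degree two are admitted only with $d=\varnothing$. In either case, $D(A)$ in (1.1) counts the nonconstant terms with all variables in $A$.

Given observations $x^1,\dots,x^N$, a *certificate* is a nonzero $H\in\mathcal H$ such that $H\ge0$ everywhere and $H(x^\nu)=0$ for all $\nu$.

**PROPOSITION 2.1.** *The maximum likelihood estimate exists if and only if there is no certificate. If some certificate is positive almost everywhere, the likelihood is unbounded.*

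PROOF. The natural parameter space is open, being defined by positive definiteness of finitely many matrices. Hence the estimate exists exactly when the average sufficient statistic is interior to its convex support [Barndorff-Nielsen (1978), Chapter 9]. A supporting hyperplane at this average is the same thing as a certificate.

For the last assertion, multiply a density of the model by $e^{-uH}$. Its values at the observations are unchanged, while its integral tends to zero as $u\to\infty$. □

The smallest illustration is the star with $p=2$ and $q=1$. Code the levels as $s_1,s_2=\pm1$. Then
$$\sqrt2(1+y^2)-s_1(y^2-1)-2s_2y=(\sqrt2-s_1)\{y-s_2(\sqrt2+s_1)\}^2$$
is a certificate for the four observations $(s_1,s_2,s_2(\sqrt2+s_1))$. Yet every level of either variable contains two distinct values of $y$, so both cliques can be fitted.

From now on the observations are independent, with a common distribution $P$ having a strictly positive density. It need not belong to the model. For $0<\kappa\le\frac12$ we use these conditions.

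**(R1)** For each complete $d\subseteq\Delta$, with probability at least $1-n^{-4}$, every cell of $d$ has conditional probability at least $\kappa$ given the variables outside $d$.

**(R2)** The conditional density of each continuous variable, given all other variables, is at most $1/\kappa$.

**(R3)** $E\exp\{v^{\mathrm T}(Y-EY)\}\le\exp(|v|^2/\kappa)$ for all $v$.

We call $P$ *$\kappa$-regular* if it is $\mathcal G$-Markovian and satisfies all three. Under (R1), a complete subset of $\Delta$ has at most $1/\kappa$ cells and at most $\log_2(1/\kappa)$ vertices. Independent fair coins and standard Gaussian variables are $\frac12$-regular for the star.

Put $\ell=\kappa^{-1}\log n$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le C\ell^Cb$.

## 3. Existence for arbitrary marked graphs

**THEOREM 3.1.** *Let $\mathcal G$ be any marked graph, let $P$ satisfy* (R1) *and let $0<\eta<1$. In the general or the homogeneous model, if*
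$$N\ge C\kappa^{-3}\{\rho+\log(n/\eta)\},$$
*then the maximum likelihood estimate exists with probability at least $1-\eta$.*

PROOF. A term involves at most $2+\log_2(1/\kappa)$ variables. Hence every nonempty $A$ has a vertex occurring in at most $d_0=\rho\{2+\log_2(1/\kappa)\}$ of the terms of $A$. Removing such vertices successively, we can order $V$ so that each vertex is the last vertex of at most $d_0$ terms.

Let $H$ be a nonconstant element of $\mathcal H$. Let $v$ be the last vertex occurring in it, and let $H_v$ be the part of $H$ made up of terms involving $v$. For continuous $v$, consider the set
$$\{x:\partial H_v(x)/\partial y_v\ne0\}. \tag{3.1}$$
For discrete $v$, consider for each level $l$ the set
$$\{x:H_v(x)>H_v(x\text{ with }i_v\text{ replaced by }l)\}. \tag{3.2}$$
If $H$ is a certificate, each observation minimizes $H$ and so lies in none of these sets.

We show that one of the sets has probability at least $\kappa^2/2$. Choose a term occurring in $H_v$ with $d$ maximal, and let $l_d$ be its cell. For each $\delta\in d$ in turn, take the difference of $H_v$ between level $l_\delta$ and the reference level. What remains is a nonzero polynomial $g(y)$. If $v$ is discrete, then $v\in d$. If $v$ is continuous, then $\partial g/\partial y_v$ is a nonzero polynomial.

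Thus, for almost all values of the variables outside $d$, some cell of $d$ places the point in (3.1) or in one of the sets (3.2). By (R1), their union has probability at least $\kappa/2$, and there are at most $1/\kappa$ of them.

For fixed $v$ and $l$, these sets are defined by functions in a space of dimension at most $d_0$. They therefore form a class of Vapnik–Chervonenkis dimension at most $d_0$. With probability $1-\eta'$, a sample of size $C\varepsilon^{-1}\{d_0\log(1/\varepsilon)+\log(1/\eta')\}$ meets every member of probability at least $\varepsilon$ [Blumer, Ehrenfeucht, Haussler and Warmuth (1989)]. Take $\varepsilon=\kappa^2/2$ and $\eta'=\eta\kappa/n$, and apply Proposition 2.1. □

## 4. Nonexistence for triangulated graphs

**THEOREM 4.1.** *Let $\mathcal G$ be triangulated and let $P$ be $\kappa$-regular. In the general or the homogeneous model, if*
$$1\le N\le\rho/(C\ell^C),$$
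*then the likelihood is unbounded with probability at least $1-1/\ell$.*

The certificate will be supported on a well connected family of cliques.

**DEFINITION 4.2.** Let $0<t\le q\le n$. Consider a set $J$ of $p\ge1$ pairwise nonadjacent discrete vertices and sets $B_j\subseteq\Gamma$, $j\in J$. Put
$$B=\bigcup_jB_j,\qquad t_\gamma=|\{j:\gamma\in B_j\}|,\qquad w_{jk}=\sum_{\gamma\in B_j\cap B_k}1/t_\gamma .$$
These form a *$(q,t)$-design* if

**(D1)** each $B_j\cup\{j\}$ is complete and $q/6\le|B_j|\le q$;

**(D2)** $t_\gamma\ge t$ for all $\gamma\in B$;

**(D3)** for all vectors $b_j$ in a Euclidean space,
$$q\min_b\sum_j|b_j-b|^2\le150\log^2(2n^2)\sum_{j,k}w_{jk}|b_j-b_k|^2 .$$

The star with $p\le q$ is itself a $(q,p)$-design. The next two propositions are proved in the appendices.

**PROPOSITION 4.3.** *Let $\mathcal G$ be triangulated, with at most $1/\kappa$ cells in each complete subset of $\Delta$. Then*
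$$(\omega+1)/2\le\rho\le(\omega+1)^2/\kappa .$$
*If the model is homogeneous or $\mathcal G$ is decomposable, then $\rho\le(\omega+1)/\kappa$. If $\rho\ge C\omega/\kappa$, there is a $(q,t)$-design with $p,q\le\omega$ and $qt\gtrsim\rho$.*

For $j\in J$, let $s_j=1$ if $i_j$ is the reference level, and let $s_j=-1$ otherwise.

**PROPOSITION 4.4.** *Let $\mathcal G$ be any marked graph containing a $(q,t)$-design, let $P$ be $\kappa$-regular and suppose that*
$$\max(p,q)\le N\le qt/(C\ell^C).$$
*With probability at least $1-1/\ell$, the following hold in the general model.*

(i) *There is a certificate that is positive almost everywhere.*

(ii) *Every sample of size $N$ with the same sufficient statistics has the same values of $(s_J,y_B)$, up to the order of the observations.*

PROOF OF THEOREM 4.1. Suppose Proposition 4.3 supplies a design for which the integer part $N'$ of the upper limit in Proposition 4.4 is at least $\omega$. Then the model is the general one, and $N'\gtrsim\rho$. Extend the sample to size $N'$ and apply Proposition 4.4. A certificate for the extended sample is also one for the original sample.

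In every other case $\rho\lesssim\omega$, so the hypothesis gives $1\le N\le\omega/(2\ell)$. A largest clique then contains at least $\omega-\log_2(1/\kappa)\ge N$ continuous vertices. The observations on these lie in an affine hyperplane, and the square of its equation is a certificate.

In both cases Proposition 2.1 completes the proof. □

## 5. Consequences

For fixed $\kappa$, the two theorems determine the threshold of every triangulated model up to a power of $\log n$. By Proposition 4.3, it can substantially exceed the clique size only when the graph is nondecomposable and the model has mixed quadratic interactions. The star shows that the whole range from $\omega$ to $\omega^2$ occurs.

**COROLLARY 5.1.** *Consider the general model for the star with $p\ge1$ binary and $q\ge1$ continuous variables, and let $P$ be $\kappa$-regular. Each of the following conclusions holds with probability at least $1-1/\ell$.*

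(i) *If $N\ge C\kappa^{-1}\{q+\log(n\ell)\}$, the estimate exists in every clique.*

(ii) *If $1\le N\le q\min(p,q)/(C\ell^C)$, the likelihood is unbounded.*

(iii) *If $N\ge C\kappa^{-3}\{q\min(p,q)+\log(n\ell)\}$, the estimate exists.*

(iv) *If $p\le q\le N\le pq/(C\ell^C)$, the sufficient statistics determine the entire sample up to order.*

PROOF. Each level has probability at least $\kappa/2$, so (i) follows from Chernoff's inequality. A set with $p'$ dots and $q'$ circles has
$$D=(p'+1)(q'+1)(q'+2)/2-1 .$$
Thus $\rho$ is of order $q\min(p,q)$, which gives (ii) and (iii). Statement (iv) is Proposition 4.4(ii). □

In the range (iv), publishing the marginal counts, sums and sums of products therefore amounts, in principle, to publishing the individual records.

**REMARK 5.2.** Dependence between the discrete and continuous parts of a CG-distribution makes the conditional log odds unbounded. This is why (R1) allows an exceptional event. Suppose the discrete cliques have boundedly many cells, and the conditional log odds between cells have bounded means and uniformly sub-Gaussian tails. Then (R1) holds with $\log(1/\kappa)=O(\sqrt{\log n})$. If the other regularity conditions hold too, the threshold for a triangulated graph is $\rho$ up to a factor $n^{o(1)}$.

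**REMARK 5.3.** Triangulation cannot simply be omitted from Theorem 4.1. For the purely continuous complete bipartite graph on $m+m$ vertices, $\rho$ is of order $m$, whereas order $\sqrt m$ observations suffice [Blekherman and Sinn (2019)]. We have not optimized the powers of $\ell$. Nor do our bounds match when the discrete cliques have very many cells, since $\kappa$ is then small.

**REMARK 5.4.** Our certificates are families $T-\sum_js_jM_j$ that are positive semidefinite for every sign vector $s$. This is the matrix cube condition of Ben-Tal and Nemirovski (2002). Bluhm and Nechita (2018) relate such conditions to joint measurability in quantum theory.

## APPENDIX A

**Graph theory.** We prove Proposition 4.3. A clique contributes a term for each vertex and each edge, so $\rho\ge(\omega+1)/2$.

*Counting terms.* Let $A$ attain (1.1). Order $A$ so that the earlier neighbours of every vertex form a complete set, and assign each term to its last vertex. A continuous vertex receives at most $(\omega+1)/\kappa$ terms. A discrete vertex $\delta$ with $q_\delta$ earlier continuous neighbours receives at most $(q_\delta+1)^2/\kappa$, or $(q_\delta+1)/\kappa$ in the homogeneous model. For a decomposable graph the ordering can be chosen with all $q_\delta=0$. This gives the upper bounds.

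Now let $\rho\ge C\omega/\kappa$. Then $\sum_\delta q_\delta^2\gtrsim\rho|A|$. Divide the positive $q_\delta$ into dyadic classes. Colour the discrete vertices greedily along the ordering, using at most $\log_2(1/\kappa)$ colours. One class and one colour give an integer $q$ and a set $J_0$ of pairwise nonadjacent vertices with $q_j\ge q$ and
$$|J_0|q^2\gtrsim\rho|A| .$$
In particular, $q^2\gtrsim\rho$. Let $B_j$ consist of $q$ earlier continuous neighbours of $j$.

*Localization.* Let $\omega_A$ be the largest clique size in $\mathcal G_A$. Take a rooted junction tree, duplicating cliques so that every node has at most two children. Assign each vertex to the highest node containing it. Working upwards, cut off a subtree as soon as at least $\omega_A$ vertices are assigned to it.

There are at most $2|A|/\omega_A$ pieces. A piece involves only its assigned vertices and those of its top node, at most $4\omega_A$ in all. Hence one piece contains
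$$p_1=\lceil|J_0|\omega_A/(2|A|)\rceil\le\omega$$
of the sets $B_j$. Keep these $p_1$ sets, and let $B'$ be their union. Then $t_1=p_1q/|B'|\gtrsim\rho/q$.

*Expansion.* Form the bipartite incidence graph of the retained sets. Give each $j$ weight $q$ and each $\gamma$ weight $t_1$. The total weight is twice the number of edges and at most $2n^2$.

Put $\eta=1/\log(2n^2)$. Choose an induced subgraph maximizing $e/W^{1+\eta}$, where $e$ is its number of edges and $W$ its weight. Comparison with the whole graph gives $e/W\ge1/6$.

A set carrying a fraction $x$ of the weight spans at most $x^{1+\eta}e$ edges. Applying this to the complement of a vertex shows that each degree is at least one sixth of the vertex's weight. Thus the subgraph satisfies (D1) and (D2) with $t=\min(q,t_1/6)$, and $qt\gtrsim\rho$.

If $x\le\frac12$, the number of edges leaving the set is at least
$$e\{1-x^{1+\eta}-(1-x)^{1+\eta}\}\ge ex(1-2^{-\eta})\ge ex\eta/2 .$$
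The set spans at most $ex$ edges, so the conductance is at least $\eta/5$. Cheeger's inequality [Chung (1997)] gives, for vectors attached to all vertices,
$$\sum_j\sum_{\gamma\in B_j}|b_j-b_\gamma|^2\ge\frac{\eta^2}{50}\min_b\sum_j|B_j|\,|b_j-b|^2 .$$
Take $b_\gamma$ to be the average of its neighbours. The left side becomes $\frac12\sum w_{jk}|b_j-b_k|^2$, and (D3) follows. □

## APPENDIX B

**Construction of the certificate.** We prove Proposition 4.4. Since $\mathcal H$ is invariant under translations of $y$, assume $EY=0$. Only the coordinates in $B$ are used.

Let $\Pi_j$ be the coordinate projection onto $B_j$. For $z\in\mathbb R^B$ write $z_j=\Pi_jz$, reserving the subscript $\gamma$ for single coordinates. Put
$$T=\sum_j\Pi_j=\operatorname{diag}(t_\gamma),\qquad\|z\|^2=z^{\mathrm T}Tz=\sum_j|z_j|^2 .$$
For matrices, $\|\cdot\|$ is the ordinary operator norm. For $b\in\mathbb R^N$, let $y(b)=\sum_\nu b_\nu y^\nu$.

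The certificate will be
$$H(s,z)=\|z\|^2-\sum_js_jz^{\mathrm T}M_jz,$$
with $M_j$ symmetric and supported on $B_j\times B_j$. By (D1), $H\in\mathcal H$. We first make $H$ stationary at the observations, and then prove that it is nonnegative.

Put $\alpha=N/(qt)$. Each of $1/n$, $1/q$, $1/t$, $N/q^2$ and $p/(qt)$ is at most $\alpha$. In this appendix, $o(1)$ denotes a quantity of absolute value $\lesssim\alpha^c$, for an absolute $c>0$. The constant in the proposition is chosen last. It makes each of the finitely many $o(1)$ quantities as small as required, even after multiplication by a fixed power of $\ell$. By Markov's inequality, a nonnegative variable with expectation $o(1)$ is $o(1)$ with probability $1-o(1)$.

We use four standard inequalities. All dimensions and index sets below have size polynomial in $n$.

**(T1)** Let $\eta_a$ be independent and centred, with $|\eta_a|\le1$. Let $X_a$ be fixed $d_1\times d_2$ matrices, and let $\sigma^2$ bound both $\|\sum X_aX_a^{\mathrm T}\|$ and $\|\sum X_a^{\mathrm T}X_a\|$. Then $\|\sum\eta_aX_a\|>u\sigma$ with probability at most $(d_1+d_2)e^{-u^2/8}$ [Tropp (2012)]. Thus a maximum of polynomially many such norms has second moment $\lesssim\sigma^2$.

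**(T2)** For independent positive semidefinite matrices, $E\|\sum X_a\|\lesssim\|\sum EX_a\|+E\max\|X_a\|$ [Chen, Gittens and Tropp (2012)].

**(T3)** For independent processes $f_j$ and independent fair signs $\varepsilon_j$,
$$E\sup_z\sum_j\{|f_j(z)|-E|f_j(z)|\}\le2E\sup_z\sum_j\varepsilon_jf_j(z)$$
[symmetrization and contraction; Ledoux and Talagrand (1991)].

**(T4)** For independent $X_a$, an independent copy $(X_a')$ and any norm,
$$E\Big\|\sum_{a\ne b}h_{ab}(X_a,X_b)\Big\|\le CE\Big\|\sum_{a\ne b}h_{ab}(X_a,X_b')\Big\|$$
[de la Peña (1992)].

### The continuous observations

With probability $1-o(1)$, the following hold for all indices, all $z$, all $\Lambda\subseteq\{1,\dots,N\}$ and all $b$ with at most four nonzero entries:
$$|y^\nu_\gamma|\lesssim1,\qquad\sum_{\nu\in\Lambda}(z^{\mathrm T}y_j^\nu)^2\lesssim(q+|\Lambda|)|z_j|^2, \tag{B.1}$$
$$|y_j^\nu|^2\gtrsim q,\qquad|y_j^{\nu\mathrm T}y_j^\mu|\lesssim\sqrt q\quad(\mu\ne\nu), \tag{B.2}$$
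$$w_{jk}|b|^2\lesssim\sum_{\gamma\in B_j\cap B_k}y(b)_\gamma^2/t_\gamma+|b|^2/t . \tag{B.3}$$

Indeed, (B.1) follows from (R3), nets of the unit spheres in $\mathbb R^{B_j}$ and $\mathbb R^\Lambda$, and a union bound.

For the others, fix weights $0\le c_\gamma\le c_*$. By (R2), each $|y_\gamma^\nu|$ exceeds $\kappa/4$ with conditional probability at least $\frac12$. Chernoff's inequality, and (R3) conditionally on $y^\mu$, give
$$\sum c_\gamma\lesssim\sum c_\gamma(y_\gamma^\nu)^2+c_*,\qquad\Big|\sum c_\gamma y_\gamma^\nu y_\gamma^\mu\Big|\lesssim\Big(c_*\sum c_\gamma\Big)^{1/2},$$
except with probability $n^{-10}$. Unit weights on $B_j$ give (B.2), and weights $1/t_\gamma$ on $B_j\cap B_k$ give (B.3). For $b$ as above, (B.1) and (B.2) also imply
$$q|b|^2\lesssim|y(b)_j|^2\lesssim q|b|^2 . \tag{B.4}$$

From now on we condition on all variables outside $J$. By the Markov property, the signs $s_j^\nu$ are independent. By (R1), except with probability $1/n$, all of them take each value with probability at least $\kappa$. Let $\pi_{j\nu}$ be the conditional probability of the sign actually observed, and put $\xi_{j\nu}=s_j^\nu/(2\pi_{j\nu})$. Then
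$$E\xi_{j\nu}=0,\qquad E|\xi_{j\nu}|=1,\qquad\tfrac12\le|\xi_{j\nu}|\lesssim1 .$$

**LEMMA B.1.** *Let the families $(Z_j^\nu)_\nu$ be independent for different $j$, with each $Z_j^\nu$ symmetric and supported on $B_j\times B_j$. Put $\zeta^2=t^{-1}E\max_{j,\nu}\|Z_j^\nu\|^2$. With suprema over $\nu$ and $\|z\|=1$,*
$$E\sup\sum_j\{|z^{\mathrm T}Z_j^\nu z|-E|z^{\mathrm T}Z_j^\nu z|\}\lesssim\zeta,$$
$$E\sup\sum_j(z^{\mathrm T}Z_j^\nu y^\nu)^2\lesssim\sup\sum_jE(z^{\mathrm T}Z_j^\nu y^\nu)^2+q\zeta^2 .$$

PROOF. Since $\sum\Pi_j=T$ and $t_\gamma\ge t$,
$$\Big\|\sum_j(T^{-1/2}Z_j^\nu T^{-1/2})^2\Big\|\le t^{-1}\max_j\|Z_j^\nu\|^2 .$$
The first claim follows from (T3) and (T1). For the second, apply (T2) to the block diagonal matrices whose $\nu$th block is the outer square of $T^{-1/2}Z_j^\nu y^\nu$. □

### Stationarity

For a family $Z=(Z_j)$ of symmetric matrices supported on $B_j\times B_j$, define
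$$(LZ)^\nu=\sum_js_j^\nu Z_jy^\nu .$$
We need $(LM)^\nu=Ty^\nu$ for all $\nu$. Corrections will be measured by
$$[Z]=\sup_{\|z\|=1}\sum_j|z^{\mathrm T}Z_jz|+\max_{j,\nu,\mu}\frac{|y^{\nu\mathrm T}Z_jy^\mu|}{q}+\max_\nu\sup_{\|z\|=1}\Big\{\sum_j\frac{(z^{\mathrm T}Z_jy^\nu)^2}{q}\Big\}^{1/2}.$$
For an array $u=(u^\nu_\gamma)$, let $U_j$ be its $N\times|B_j|$ submatrix, and put
$$\|u\|_\circ=\max|u_\gamma^\nu|+N^{-1/2}\max_j\|U_j\| .$$
By (B.1), $\|y\|_\circ\lesssim1$. Given $u$, define
$$h_j^\nu=u_j^\nu-\frac{u_j^{\nu\mathrm T}y_j^\nu}{2|y_j^\nu|^2}\,y_j^\nu,\qquad R_{j\nu}=\frac{h_j^\nu y_j^{\nu\mathrm T}+y_j^\nu h_j^{\nu\mathrm T}}{|y_j^\nu|^2}.$$
Then $R_{j\nu}y^\nu=u_j^\nu$. When $u=y$, the matrix $R_{j\nu}$ is the orthogonal projection $Q_{j\nu}$ onto $y_j^\nu$.

Write $\varepsilon=\|u\|_\circ$. For fixed $j$, the array $(h_j^\nu)_\nu$ has entries $\lesssim\varepsilon$ and operator norm $\lesssim\varepsilon\sqrt N$. Consequently, for every diagonal matrix $W$,
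$$\sum_\nu|WR_{j\nu}z|^2\lesssim\varepsilon^2Nq^{-2}\operatorname{tr}(W^2\Pi_j)\,|z_j|^2 . \tag{B.5}$$
Moreover,
$$\sum_\nu(z^{\mathrm T}R_{j\nu}z')^2\lesssim\varepsilon^2|z_j|^2|z_j'|^2 . \tag{B.6}$$
To see this, take unit vectors and consider $q^{-2}\sum_\nu(z^{\mathrm T}h_j^\nu)^2(z'^{\mathrm T}y_j^\nu)^2$. By (B.1), the $q$ indices with largest second factor contribute $\lesssim\varepsilon^2$. For the other indices that factor is $\lesssim1$, and they contribute $\lesssim\varepsilon^2N/q^2$.

Partition $J$ into $m=\lceil20\log_2n\rceil$ batches $J_a$ such that
$$T_a=\sum_{j\in J_a}\Pi_j\ge T/(2m)$$
for every $a$. A random partition has this property with positive probability, because $t\ge1/\alpha$. Fix one that does.

A *step* with batch $a$ acts on an array $r$ as follows. Put $u^\nu=T_a^{-1}r^\nu$. Let $Z_j=\sum_\nu\xi_{j\nu}R_{j\nu}$ for $j\in J_a$, and $Z_j=0$ otherwise. The step produces $Z$ and leaves the remainder $r'=r-LZ$. Both depend linearly on $r$.

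**LEMMA B.2.** *For fixed $r$, one step satisfies*
$$E[Z]\lesssim\|T^{-1}r\|_\circ,\qquad E\|T^{-1}r'\|_\circ\lesssim\sqrt\alpha\,\|T^{-1}r\|_\circ .$$

PROOF. Here $\varepsilon=\|u\|_\circ\lesssim\|T^{-1}r\|_\circ$. By (T1) and (B.5), with $W$ the identity,
$$E\max_j\|Z_j\|^2\lesssim\varepsilon^2N/q=\varepsilon^2\alpha t . \tag{B.7}$$
Lemma B.1 and (B.6) bound the first and third parts of $[Z]$. The second part is bounded by (T1) and (B.6).

For the remainder, we have
$$-r'^\nu=\sum_{j\in J_a}(|\xi_{j\nu}|-1)u_j^\nu+\sum_{j\in J_a}\sum_{\mu\ne\nu}s_j^\nu\xi_{j\mu}R_{j\mu}y^\nu .$$
By (T4), we may replace $\xi$ in the double sum by an independent copy $\xi'$. Add and subtract the terms with $\mu=\nu$. It remains to bound arrays of the two forms
$$T^{-1}\sum_j\eta_{j\nu}u_j^\nu,\qquad T^{-1}\sum_{j,\mu}s_j^\nu\xi'_{j\mu}R_{j\mu}y^\nu,$$
where the $\eta_{j\nu}$ are independent, centred and $\lesssim1$ in size, and $s$ is now fixed. We apply (T1) to each entry and to each submatrix with columns $B_k$.

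For the first form, an entry has $\sigma^2\lesssim\varepsilon^2/t$. A submatrix has $\sigma^2\lesssim\varepsilon^2\max(N,q)/t$.

For the second form, apply (B.5) with $W$ a single coordinate projection and $z=y^\nu$. This shows that an entry has $\sigma^2\lesssim\varepsilon^2\alpha$.

For a submatrix, put $W=T^{-1}\Pi_k$. The coefficient of $\xi'_{j\mu}$ is $X_{j\mu}=S_jY_jR_{j\mu}W$, where $S_j=\operatorname{diag}(s_j^\nu)$ and $Y_j$ has rows $y_j^{\nu\mathrm T}$. Since $\|Y_j\|^2\lesssim N$, (B.5) gives
$$\Big\|\sum X_{j\mu}^{\mathrm T}X_{j\mu}\Big\|\lesssim\varepsilon^2\frac{N^2}{q}\|WTW\|\le\varepsilon^2\alpha N,$$
$$\Big\|\sum X_{j\mu}X_{j\mu}^{\mathrm T}\Big\|\lesssim\varepsilon^2\frac{N^2}{q^2}\operatorname{tr}(W^2T)\le\varepsilon^2\alpha N .$$
Thus both forms have expected $\circ$-norm $\lesssim\varepsilon\sqrt\alpha$. □

**LEMMA B.3.** *With probability $1-o(1)$, the map $L$ is onto, and there is a family $Z$ with $[Z]=o(1)$ such that*
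$$M_j=\sum_\nu\xi_{j\nu}Q_{j\nu}+Z_j$$
*satisfies $(LM)^\nu=Ty^\nu$ for all $\nu$.*

PROOF. Measure remainders by $\|T^{-1}r\|_\circ$. Different batches have independent signs. Hence a step with an unused batch at least halves the expected norm of the remainder.

Run through all batches once. Let $Sr$ be the sum of the families produced and $\Psi r$ the final remainder, so that $LS=\mathrm{Id}-\Psi$. Apply Lemma B.2 to the at most $n^3$ coordinate arrays. The expected operator norms of $\Psi$ and $S$ are at most $2n^32^{-m}$ and $\lesssim n^3$, respectively. So with probability $1-o(1)$, the map $S(\mathrm{Id}-\Psi)^{-1}$ is a right inverse of $L$, of norm $\lesssim n^4$.

Now write $Ty=\sum_aT_ay$. For each $a$, start from $r=T_ay$ and use batch $a$ first. This step produces $\sum_\nu\xi_{j\nu}Q_{j\nu}$ for $j\in J_a$, and leaves a remainder of expected norm $\lesssim\sqrt\alpha$. Continue through the other batches.

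Summed over $a$, the later steps produce a family of expected size $o(1)$. The total remainder is $\lesssim n^{-10}$ with probability $1-o(1)$. Remove it with the right inverse. □

### Global bounds

Put $Q_{j0}=0$ and $M_j^0=M_j$. For $\nu\ge1$, put $M_j^\nu=M_j-\xi_{j\nu}Q_{j\nu}$. Define
$$F_\nu(z)=\|z\|^2-\sum_j\{z^{\mathrm T}Q_{j\nu}z+|z^{\mathrm T}M_j^\nu z|\},\qquad0\le\nu\le N .$$
Then $F_0(z)=\min_sH(s,z)$.

Let $\Omega_0$ be the set of vectors in $\mathbb R^N$ with at most one nonzero entry. For $\nu\ge1$, let $\Omega_\nu$ consist of those with at most one nonzero entry outside position $\nu$. The next lemma shows that local approximations by observations fit together.

**LEMMA B.4.** *If $\Omega$ is a union of coordinate subspaces of $\mathbb R^N$ of dimension at most two, then*
$$\min_{b\in\Omega}\|z-y(b)\|^2\lesssim\sum_j\min_{b\in\Omega}|z_j-y(b)_j|^2+\alpha\|z\|^2 .$$

PROOF. Let $b_j$ attain the $j$th minimum, and let $\Sigma$ be the sum of these minima. Since $y(b_j)_j$ is an orthogonal projection of $z_j$, (B.4) gives $q|b_j|^2\lesssim|z_j|^2$. The triangle inequality gives
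$$\sum_{j,k}\sum_{\gamma\in B_j\cap B_k}y(b_j-b_k)_\gamma^2/t_\gamma\le4\Sigma .$$
Hence, by (B.3),
$$\sum_{j,k}w_{jk}|b_j-b_k|^2\lesssim\Sigma+\frac pt\sum_j|b_j|^2\lesssim\Sigma+\alpha\|z\|^2 .$$
Choose $b_k$ nearest to the average of the $b_j$. By (D3), $q\sum_j|b_j-b_k|^2$ obeys the same bound. Now take $b=b_k$ and use (B.4). □

**LEMMA B.5.** *With probability $1-o(1)$, for all $z$ and $0\le\nu\le N$,*
$$\min_{b\in\Omega_\nu}\|z-y(b)\|^2\lesssim F_\nu(z)+o(1)\|z\|^2 .$$
*In particular, $\sum_j|z^{\mathrm T}M_jz|\le2\|z\|^2$.*

PROOF. The correction $Z$ contributes $o(1)\|z\|^2$ and can be omitted. By Lemma B.1 and (B.7), we may then replace the absolute values in $F_\nu$ by their expectations, at the same cost.

Fix $j$, suppose $|z_j|=1$ and put $g_\mu=z^{\mathrm T}Q_{j\mu}z$. By (B.1) and (B.2), the $k$th largest $g_\mu$ is $\lesssim1/k+1/q$. Let $\Lambda$ index the $k_0=\lceil\alpha^{-1/4}\rceil$ largest values with $\mu\ne\nu$. The remaining part of $\sum_{\mu\ne\nu}\xi_{j\mu}g_\mu$ has variance $\lesssim1/k_0+N/q^2=o(1)$.

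Let $\sigma$ be the sum and $g_*$ the maximum of the values indexed by $\Lambda$. By (B.2), any $k_0+1$ of the normalized vectors $y_j^\mu$ have Gram matrix within $o(1)$ of the identity. Therefore
$$g_\nu+\sigma\le1+o(1),\qquad\min_{b\in\Omega_\nu}|z_j-y(b)_j|^2=1-g_\nu-g_*+o(1).$$

Sort the values in $\Lambda$ and deal them alternately into two groups. Each group has sum at least $(\sigma-g_*)/2$. With probability at least $\kappa/2$, a fraction at least $\kappa/2$ of the first sum carries positive signs. Independently, the same holds for the second sum and negative signs. The resulting cancellation, together with $E|\xi_{j\mu}|=1$, gives
$$E\Big|\sum_{\mu\in\Lambda}\xi_{j\mu}g_\mu\Big|\le\sigma-c(\sigma-g_*),\qquad c=\kappa^3/16 .$$
It follows that
$$1-g_\nu-E\Big|\sum_{\mu\ne\nu}\xi_{j\mu}g_\mu\Big|\ge c(1-g_\nu-g_*)-o(1).$$
Rescale by $|z_j|^2$, sum over $j$ and apply Lemma B.4. □

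### Behaviour near an observation

**LEMMA B.6.** *With probability $1-o(1)$, for all $j$, $z$ and distinct $\nu,\mu\ge1$:*

(a) *$y^{\nu\mathrm T}M_j^\nu y^\nu$ and $y^{\nu\mathrm T}M_jy^\mu$ are $o(1)q$;*

(b) *$\sum_j(z^{\mathrm T}M_j^\nu y^\nu)^2=o(1)q\|z\|^2$;*

(c) *$\sum_j(|\xi_{j\nu}|-1)z^{\mathrm T}Q_{j\nu}z$ and $\sum_js_j^\nu z^{\mathrm T}M_j^\nu z$ are $o(1)\|z\|^2$.*

PROOF. Since $[Z]=o(1)$, we may again omit $Z$.

For (a), the squared coefficients of the variables $\xi$ sum to $\lesssim N+q$, by (B.2). Apply (T1).

For (b), (B.1) and (B.2) give $E(z^{\mathrm T}M_j^\nu y^\nu)^2\lesssim(N/q)|z_j|^2$. Apply Lemma B.1 and (B.7).

For (c), multiply the matrices on both sides by $T^{-1/2}$ and use (T1). The first sum has $\sigma^2\lesssim1/t$. Conditionally on $s^\nu$, the second has $\sigma^2\lesssim N/(qt)$. □

PROOF OF PROPOSITION 4.4. Assume all the preceding events. Put $K_\nu=T-\sum_js_j^\nu M_j$. Lemma B.3 gives $K_\nu y^\nu=0$, so $H$ vanishes at every observation. By Lemma B.6(a), $y^{\nu\mathrm T}M_jy^\nu$ is nonzero and has sign $s_j^\nu$. Thus, at a nonzero point of the line $\mathbb Ry^\nu$, the function $H$ is zero for $s=s^\nu$ and positive for every other $s$.

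We claim that $F_0>0$ off these lines. Suppose that $z$ lies on none of them and $F_0(z)\le0$. By Lemma B.5, after rescaling,
$$z=y^\nu+v,\qquad v^{\mathrm T}Ty^\nu=0,\qquad0<\|v\|=o(1)\|y^\nu\|$$
for some $\nu$. With $a_-=\max(-a,0)$,
$$F_0(z)=v^{\mathrm T}K_\nu v-2\sum_j(s_j^\nu z^{\mathrm T}M_jz)_- . \tag{B.8}$$
By Lemma B.6(c), and Lemma B.4 applied to the $\nu$th coordinate axis,
$$v^{\mathrm T}K_\nu v=\sum_j(|v_j|^2-v^{\mathrm T}Q_{j\nu}v)+o(1)\|v\|^2\gtrsim\|v\|^2 . \tag{B.9}$$

We first show that $v$ is close to a plane spanned by two observations. Expand
$$s_j^\nu z^{\mathrm T}M_jz=|\xi_{j\nu}|z^{\mathrm T}Q_{j\nu}z+s_j^\nu\{y^{\nu\mathrm T}M_j^\nu y^\nu+2v^{\mathrm T}M_j^\nu y^\nu+v^{\mathrm T}M_j^\nu v\}.$$
Let $\theta=o(1)$ be the square root of a common positive bound for the $o(1)$ factors in Lemma B.6. The first three terms are bounded below, respectively, by
$$\theta\big(\tfrac12|y_j^\nu|^2-|v_j|^2\big),\qquad-\tfrac14\theta|y_j^\nu|^2,\qquad-\tfrac14\theta|y_j^\nu|^2-\frac{4(v^{\mathrm T}M_j^\nu y^\nu)^2}{\theta|y_j^\nu|^2}.$$
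Summing and using Lemma B.6(b), we obtain
$$\sum_j(s_j^\nu z^{\mathrm T}M_jz)_-\le\sum_j(s_j^\nu v^{\mathrm T}M_j^\nu v)_-+o(1)\|v\|^2 .$$
Since $a+2a_-=|a|$, (B.8) and Lemma B.6(c) now give
$$F_\nu(v)\le F_0(z)+o(1)\|v\|^2\le o(1)\|v\|^2 .$$
By Lemma B.5, there is a $\mu\ne\nu$ with
$$v=ay^\nu+by^\mu+v',\qquad\|v'\|=o(1)\|v\| .$$
By (B.4), $a$ and $b$ are $o(1)$.

Put $z'=(1+a)y^\nu+by^\mu$, so that $z=z'+v'$. Lemma B.6(a) gives $s_j^\nu z'^{\mathrm T}M_jz'\ge|y_j^\nu|^2/4$. Hence
$$(s_j^\nu z^{\mathrm T}M_jz)_-\le\frac{4(v'^{\mathrm T}M_jz')^2}{|y_j^\nu|^2}+|v'^{\mathrm T}M_jv'| .$$
Recall that $M_jy^\nu=\xi_{j\nu}y_j^\nu+M_j^\nu y^\nu$, and likewise for $\mu$. By Lemmas B.6(b) and B.5, the right side therefore sums to $\lesssim\|v'\|^2=o(1)\|v\|^2$. Now (B.8) and (B.9) give $F_0(z)>0$, a contradiction. This proves the claim and part (i).

For (ii), take a second sample of size $N$ with the same sufficient statistics. Its values of $H$ sum to zero. So each of its points either has $y_B=0$ or has the form $(s^\nu,ay^\nu)$ with $a\ne0$.

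Fix $\gamma\in B$ and $\nu$. Since $L$ is onto, there is a family $Z'$ for which the function
$$(s,z)\mapsto\sum_js_j(Z_j'z)_\gamma$$
equals one at observation $\nu$ and zero at the other observations. This function belongs to $\mathcal H$ and is linear in $z$. Hence the factors $a$ of the points of the second sample on the $\nu$th line sum to one.

All $N$ lines are therefore occupied. Each carries exactly one point, and that point has $a=1$. □
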